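# LFS FUNCTIONS AND THE COMPLEXITY OF PROPER EFFICIENCY

Claude

*Autonomous unpublished manuscript*

*Summary.* Fix a family of finite convex functions, and build multi-objective programs from affine functions and affine substitutions in its members. We ask whether all efficient points of such a program are properly efficient. This is true for every program if, and only if, each member has a locally flat surface (LFS) at every point. Any one function without this property makes the question coNP-hard, already for three objectives, two of them linear, on a polytope. For finite semialgebraic families, with finitely many fixed algebraic constants admitted in the data, we give a complete classification: the question is trivial, coNP-complete or $\forall\mathbb R$-complete, according to the geometry of the functions. For simultaneous approximation over a polytope in the $l_1$, $l_2$ and $l_\infty$ norms it is coNP-complete, while for any two of these norms it is decidable in polynomial time.

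*Keywords:* multi-objective program, efficient solution, properly efficient solution, LFS function, computational complexity, existential theory of the reals

*AMS classification:* 90C29, 90C60, 41A28

## 1. INTRODUCTION

Convex functions with locally flat surfaces arose in the study of constraint qualifications [21, 24]. Neralić and Zlobec [18] applied them to a basic question of multi-objective programming: when is every efficient point properly efficient in the sense of Geoffrion [10]? Their sufficient condition, that all functions be LFS, extends Isermann's theorem for linear programs [12]. Other sufficient conditions are known for linear fractional programs [7, 11] and for piecewise linear utilities [6]. There are also criteria for an individual point [3] and for the existence of properly efficient points [14]. These results leave open whether the equality of the two solution sets has a verifiable characterization beyond the LFS class.

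We show that, unless NP = coNP, it has none. The LFS functions form the largest class that can be combined with affine functions without separating the two sets. If *any* other convex function is admitted, even once, then deciding the equality becomes coNP-hard with three objectives. So no condition with short, efficiently checkable certificates can be both necessary and sufficient.

For a finite family of semialgebraic convex functions we determine the complexity exactly, allowing finitely many fixed algebraic constants in the data. If all members are LFS, the two sets always coincide. Otherwise the question is coNP-complete when every member depends on a single linear form on each of finitely many polyhedral pieces. In all remaining cases it is as hard as deciding that a system of real polynomial equations has no solution. We know of no earlier classification of this question. The closest in spirit is the classification of continuous constraint satisfaction problems by Miltzow and Schmiermann [17], one of whose ideas we use.

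Section 2 shows that the LFS property can be tested on lines. Section 3 proves that it is necessary and sufficient for the equality to hold in all programs. Programs with one non-LFS function are treated in Section 4, and the classification is proved in Section 5. Section 6 deals with simultaneous approximation.

## 2. LFS FUNCTIONS

Objectives and constraints are convex and finite on a whole Euclidean space. For a convex set $S$ and $z\in S$, put
$$\operatorname{cone}(S,z)=\{\alpha(y-z)\colon y\in S,\ \alpha\ge0\}.$$
If this cone is polyhedral, then $S$ agrees near $z$ with $z+\operatorname{cone}(S,z)$, because $S$ contains a short segment along each generator. For a convex $g\colon\mathbb R^p\to\mathbb R$, with directional derivative $g'(z;d)$, put
$$D^{\le}_g(z)=\{d\colon g(z+\alpha d)\le g(z)\text{ for some }\alpha>0\},\qquad D^<_g(z)=\{d\colon g'(z;d)<0\}.$$

**2.1. Definition.** The function $g$ is *LFS at $z$* if

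(L1) $D_g^\le(z)$ is polyhedral, and

(L2) $D_g^\le(z)=\{d\colon g'(z;d)\le0\}$.

It is *LFS* if it is LFS at every point.

This is [18, Definition 2.1] with its two cases merged. Indeed, if $z$ is not a minimizer, then the right side of (L2) is the closure of the left side, so (L1) implies (L2).

The next fact goes back to Klee's work on polyhedra [15]. We include a proof.

**2.2. Lemma.** *Let $S\subset\mathbb R^p$ be convex. If $\operatorname{cone}(S,z)$ is closed for every $z\in S$, then all these cones are polyhedral.*

*Proof.* Call a set with this property good. Let $D=\operatorname{cone}(S,z)$ and $d\in D$, and choose $\alpha>0$ with $z+2\alpha d\in S$. Then
$$\operatorname{cone}(S,z+\alpha d)=D+\mathbb Rd=\operatorname{cone}(D,d).\tag{2.1}$$
Thus the cones of a good set are good. It remains to show, by induction on $p$, that a good cone $D$ is polyhedral.

If $D$ contains a line, it is the direct sum of that line and a good cone in a space of lower dimension, and we are done. Otherwise $D=\{0\}$ or $D$ has a compact base $B$. For $b\in B$, the good cone $\operatorname{cone}(D,b)$ contains a line, so it is polyhedral. Hence $D$ agrees near $b$ with a cone with vertex $b$, and no other extreme point of $B$ lies near $b$. By compactness, $B$ has finitely many extreme points. □

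**2.3. Theorem.** *A convex function $g$ fails to be LFS if, and only if, there are $z^*$ and $d$ such that*
$$g'(z^*;d)=0\quad\text{and}\quad g(z^*+sd)>g(z^*)\ \text{ for all }s>0.\tag{2.2}$$

*Proof.* Such a pair exists exactly when (L2) fails somewhere. If (L2) holds everywhere, then every sublevel set of $g$ satisfies the assumption of Lemma 2.2. So (L1) holds everywhere too. □

In particular, piecewise linear convex functions are LFS, and affine substitutions preserve the property. We write $D^\circ=\{h\colon h^Td\le0\text{ for all }d\in D\}$.

**2.4. Lemma.** *If $g$ is LFS, then $D_g^\le(z)^\circ=\mathbb R_+\partial g(z)$ for every $z$.*

*Proof.* By (L2), the left side is the closure of the right side. If $z$ is not a minimizer, then $0\notin\partial g(z)$ and the right side is closed.

Let $z$ be a minimizer, $D=D_g^\le(z)$ and $h\in D^\circ$. Then $h$ lies in the relative interior of a face $D^\circ\cap d^\perp$, with $d\in D$. Apply (2.1) to the set of minimizers and put $z'=z+\alpha d$. The face equals $D^\le_g(z')^\circ$, which is the closure of the convex cone $\mathbb R_+\partial g(z')$. Hence $h\in\mathbb R_+\partial g(z')$. Since $g$ is constant on $[z,z+2\alpha d]$, every subgradient at $z'$ is orthogonal to $d$, and is therefore a subgradient at $z$. □

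## 3. FAMILIES FOR WHICH THE TWO SOLUTION SETS COINCIDE

We study the convex program
$$\text{(MP)}\qquad \operatorname{Min}\{\Phi^k(x)\colon k\in Q\}\quad\text{s.t. } f^i(x)\le0,\ i\in P,$$
with finite index sets and feasible set $F$. A point $x^*\in F$ is *efficient* if no feasible point improves one objective without worsening another. It is *properly efficient, with constant $\beta$,* if moreover every gain $\Phi^k(x^*)-\Phi^k(x)>0$, $x\in F$, is at most $\beta$ times some loss $\Phi^l(x)-\Phi^l(x^*)$. The two sets of points are denoted by $E$ and $E_{\rm pr}$.

By Geoffrion's theorem [10], $x^*\in E_{\rm pr}$ if, and only if, $x^*$ minimizes $\sum w_k\Phi^k$ on $F$ for some weights $w_k>0$. Hence the validity of $E=E_{\rm pr}$ depends only on the *upper image* $\Phi(F)+\mathbb R^Q_+$.

Let $\Gamma$ be a family of convex functions. We call (MP) a *$\Gamma$-program* if each of its functions is affine or has the form $g(Ax+b)-r$, with $g\in\Gamma$.

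**3.1. Theorem.** *The following statements about $\Gamma$ are equivalent:*

(i) *Every member of $\Gamma$ is LFS.*

(ii) *$E=E_{\rm pr}$ for every $\Gamma$-program.*

(iii) *$E=E_{\rm pr}$ for every unconstrained $\Gamma$-program with one variable and two objectives.*

*Proof.* For (i)⇒(ii) we follow [18]. An efficient $x^*$ minimizes $\sum\Phi^k$ subject to $x\in F$ and $\Phi^k(x)\le\Phi^k(x^*)$, $k\in Q$. The feasible directions of this problem form the intersection of the polyhedral cones $D^\le$ of the objectives and the active constraints. Its polar is the sum of their polars. By Lemma 2.4,
$$0\in\sum_k(1+\lambda_k)\,\partial\Phi^k(x^*)+\sum_{i\text{ active}}\mu_i\,\partial f^i(x^*)$$
for some $\lambda_k,\mu_i\ge0$. So $x^*$ minimizes $\sum(1+\lambda_k)\Phi^k$ on $F$.

Clearly (ii) implies (iii). If (i) fails, take $g,z^*,d$ as in (2.2). For $\operatorname{Min}\{-s,\ g(z^*+sd)\}$, the point $s=0$ is efficient. A small $s>0$ gains $s$ and loses $o(s)$, so (iii) fails. □

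In [18, Corollary 4.6] the LFS property is assumed only at the point under consideration. That is not quite enough, which is why Lemma 2.4 uses the neighbouring points.

**3.2. Example.** The objectives $\Phi^1=(x_1^2+x_2^2)^{1/2}-x_1$ and $\Phi^2=x_2$ are both LFS at the origin. The origin is efficient, since $\Phi^1\le0$ forces $x_2=0$. The points $(1,-\varepsilon)$ show that it is not properly efficient.

We will need the following test.

**3.3. Corollary.** *Let $F$ be a polyhedron, and let the directional derivatives of the objectives at $x^*\in F$ be piecewise linear in the direction. Then $x^*\notin E_{\rm pr}$ if, and only if, in some feasible direction all these derivatives are nonpositive and one is negative.*

*Proof.* By Geoffrion's theorem, $x^*\in E_{\rm pr}$ exactly when $d=0$ is properly efficient for $\operatorname{Min}\{(\Phi^k)'(x^*;d)\colon k\in Q\}$ on $\operatorname{cone}(F,x^*)$. Apply Theorem 3.1 to this program. □

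## 4. PROGRAMS WITH ONE NON-LFS FUNCTION

We hide a Boolean formula in the difference of two convex functions of one variable. One-parameter linear programs are known to encode NP-hard problems; see [9, 22]. The splitting into convex parts used below is standard; see, e.g., [23].

A *convex list* is a sequence $\psi_1,\dots,\psi_m$ of functions on $[0,1]$. Each is a rational affine function, a positive rational multiple of an earlier one, or the sum or maximum of two earlier ones.

**4.1. Lemma.** *From a formula in conjunctive normal form one can compute in polynomial time a convex list and a rational $\kappa>0$ such that:*

(i) *$\kappa$ and all values and slopes of the $\psi_j$ have modulus at most $1/(20m)$.*

(ii) *$\psi_{m-1}-\psi_m=\kappa\sigma$, where $0\le\sigma\le1$.*

(iii) *If the formula is unsatisfiable, then $\sigma\equiv0$. Otherwise $\sigma(t)=1$ for some $t$.*

*Proof.* Let the formula have $n$ variables. Put $T(t)=\min\{2t,2-2t\}$ and $\xi_i(t)=T^{i-1}(t)-\frac12$, where powers denote iterates. Represent the $i$-th variable by $\xi_i$ and its negation by $-\xi_i$. Define
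$$\sigma(t)=\min\Big\{1,\ \max\Big\{0,\ 2^{n+1}\min_{\text{clauses}}\ \max_{\text{literals}}\,(\pm\xi_i(t))\Big\}\Big\}.$$
If $\sigma(t)>0$, the signs of the $\xi_i(t)$ give a satisfying assignment. Conversely, start from $\frac12$ and take $n$ successive preimages under $T$, each time choosing $y/2$ or $1-y/2$. This realizes any sign pattern, with $|\xi_i(t)|\ge2^{-n-1}$. Hence (iii) holds.

The function $\sigma$ is computed from affine functions by polynomially many sums, rational multiples and maxima. Keep each intermediate result as a difference $a-b$ of members of a convex list. This is clearly possible for sums and multiples, and for maxima we use
$$\max\{a_1-b_1,\ a_2-b_2\}=\max\{a_1+b_2,\ a_2+b_1\}-(b_1+b_2).$$
A bound of polynomial bit length for all values and slopes is found along the list. Multiplying the affine members by a small $\kappa$ multiplies the whole list by $\kappa$, which gives (i) and (ii). □

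Introduce a variable $v_j$ for each $\psi_j$, and replace each defining equation by the inequality "$\ge$". For instance, $\psi_j=\max\{\psi_k,\psi_l\}$ becomes $v_j\ge v_k$, $v_j\ge v_l$. By induction, the least solution for a given $t$ is $v_j=\psi_j(t)$. Add the constraints
$$0\le t,s\le1,\qquad u\le1,\qquad v_j\le1,\qquad u\ge-t+v_{m-1}-\kappa s,\qquad u\ge-t+v_m.\tag{4.1}$$
We obtain a rational polytope $\Pi$. For given $t$ and $s$, the least feasible $u$ is
$$U(t,s)=-t+\psi_{m-1}(t)-\kappa\min\{s,\sigma(t)\}.\tag{4.2}$$
Its slopes in $t$ lie between $-2$ and $-\frac12$.

**4.2. Theorem.** *Let $g$ be any convex function that is not LFS, and fix $z^*,d$ as in (2.2). It is coNP-hard to decide, for a polytope $\Pi$ given by rational inequalities, whether $E=E_{\rm pr}$ for*
$$\operatorname{Min}\{t,\ u,\ g(z^*+sd)\}\quad\text{s.t. }(t,u,s,v)\in\Pi.$$
*This remains so under the promise that either $E\ne E_{\rm pr}$ or all efficient points are properly efficient with $\beta=2$.*

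*If $g$ violates* (L1) *somewhere, the same holds for programs with three linear objectives, rational linear constraints, and one fixed constraint $g(Ax+b)\le r$ in two of the variables.*

*Proof.* Use the polytope above, and write $\rho=g(z^*+sd)-g(z^*)$ for the third objective. We need only the following:

(∗) $\rho\ge0$; the choice $s=\rho=0$ is feasible; $\rho=0$ forces $s=0$; and $\rho/s$ can be made arbitrarily small with $s>0$.

Let the formula be unsatisfiable. Then $U$ does not depend on $s$, so every efficient point has $\rho=0$ and $u=U(t,0)$. The third objective cannot be improved. By the bounds on the slopes of $U$, a gain in one of $t,u$ causes a loss at least half as large in the other. Hence $\beta=2$ serves for all efficient points.

Let the formula be satisfiable, and take $t$ with $\sigma(t)=1$. A feasible point with $s=\rho=0$ and $u=U(t,0)$ is efficient. Indeed, a dominating point must have $s=0$, and $U(\cdot,0)$ is strictly decreasing. Keeping $t$ and raising $s$ gains $\kappa s$ in $u$ and loses only $\rho$. By (∗), the point is not properly efficient.

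Now suppose that (L1) fails. By Lemma 2.2, some sublevel set $S=\{g\le r\}$ has a point $z_0$ at which $D=\operatorname{cone}(S,z_0)$ is not closed. Take $d_0\in\operatorname{cl}D\setminus D$ and $e\in\operatorname{ri}D$. Let the third objective be a new variable $\rho\in[0,1]$, subject to
$$g(z_0+sd_0+\rho e)\le r.$$
Since $d_0\notin D$ and $d_0+\varepsilon e\in D$ for all $\varepsilon>0$, property (∗) holds again. □

In the linear case $E=E_{\rm pr}$ is guaranteed, but the best uniform constant is hard to estimate.

**4.3. Corollary.** *Given three rational linear objectives on a rational polytope, and an integer $M\ge2$ in binary, it is NP-hard to distinguish the case where $\beta=2$ serves for all efficient points from the case where some efficient point requires $\beta>M$.*

*Proof.* Repeat the proof with the third objective $\rho=\kappa s/(2M)$. □

## 5. THE SEMIALGEBRAIC CASE

In this section "semialgebraic" means definable by polynomial inequalities with real algebraic coefficients. We use quantifier elimination, stratification, and the fact that a nonempty semialgebraic set contains a point with algebraic coordinates; see [4].

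The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of an existential sentence about the ordered field of real numbers. Their complements form the class $\forall\mathbb R$, which contains coNP.

Let $\Gamma$ be a finite family of semialgebraic convex functions, and let $\Lambda\ni0$ be a finite set of real algebraic numbers. We consider the following problem.

> $\mathrm{EP}(\Gamma,\Lambda)$: Given a $\Gamma$-program with coefficients in $\mathbb Q(\Lambda)$, and with $r\in\Lambda$ in each function $g(Ax+b)-r$, decide whether $E=E_{\rm pr}$.

The numbers of variables, objectives and constraints are part of the input.

**5.1. Definition.** A convex function $g$ on $\mathbb R^p$ is *piecewise ridge* if finitely many hyperplanes cut $\mathbb R^p$ into closed chambers $C$ on each of which $g(z)=\theta_C(a_C^Tz)$. Here $a_C$ may be zero, and $\theta_C$ is strictly increasing on the interval $a_C^TC$.

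**5.2. Theorem.** *For every finite family $\Gamma$ of semialgebraic convex functions there is a finite set $\Lambda_0$ of real algebraic numbers such that the following holds whenever $\Lambda\supset\Lambda_0$.*

(i) *If all members of $\Gamma$ are LFS, the answer to $\mathrm{EP}(\Gamma,\Lambda)$ is always yes.*

(ii) *If some member is not LFS, and all members are piecewise ridge, the problem is coNP-complete.*

(iii) *If some member is not LFS, and some member is not piecewise ridge, the problem is $\forall\mathbb R$-complete.*

**5.3. Example.** A family of convex polynomials falls under (i) if all its members are affine. If not, it falls under (ii) when each member is a polynomial in one linear form, and under (iii) otherwise. The Euclidean norm of the plane falls under (iii). The function
$$g(z_1,z_2)=\max\{z_1+\max\{z_1,0\}^2,\ z_2\}$$
is LFS, since it has no minimizer and its sublevel sets are quadrants. It is not piecewise ridge, because it has a kink along a parabola. Thus $\{g\}$ gives a trivial problem and $\{z^2\}$ a coNP-complete one, while their union gives a $\forall\mathbb R$-complete one.

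The proof needs three lemmas. A *model curve* is a function $\varphi\in C^3[-1,1]$ with
$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(0)=2,\qquad|\varphi'''|\le1.$$
It is convex, and
$$|\varphi(x)-x^2|\le|x|^3/6,\qquad|\varphi'(x)-2x|\le x^2/2.\tag{5.1}$$
The first lemma finds such a curve in a level set or in a kink.

**5.4. Lemma.** *Let $g$ be semialgebraic, convex and not piecewise ridge. Then there are a model curve $\varphi$ and an affine map $z(x,y)$ with algebraic coefficients such that one of the following holds on the square $|x|,|y|\le1$.*

(A) *$g(z(x,y))\le g(z(0,0))$ if, and only if, $y\ge\varphi(x)$.*

(B) *There are algebraic directions $d^+,d^-$ with the following property. The derivative $g'(z(x,y);d^+)$ is zero for $y<\varphi(x)$ and positive otherwise. The derivative $g'(z(x,y);d^-)$ is zero for $y>\varphi(x)$ and positive otherwise.*

*Proof.* Call a point $z_0$ of an analytic hypersurface curved if the second fundamental form is nonzero there. A suitable plane $z_0+xd_1+yd_2$ then meets the hypersurface near $z_0$ in a curve $y=\varphi(x)$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=2$. Replacing $(d_1,d_2)$ by $(\lambda d_1,\lambda^2d_2)$, with a small rational $\lambda>0$, makes $\varphi$ a model curve and maps the square into any given neighbourhood of $z_0$. For a semialgebraic hypersurface with a curved point, all these data can be chosen algebraic.

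Let $S$ be the set of minimizers of $g$. Stratify $\mathbb R^p$, compatibly with $S$, into finitely many connected analytic semialgebraic manifolds, with $g$ analytic on the open ones. We assume that neither (A) nor (B) can be achieved, and show that $g$ is piecewise ridge.

On an open stratum $V$ outside $S$ we have $\nabla g\ne0$, and no level surface has a curved point. So the Hessian $H$ satisfies $d^THd=0$ for $d\perp\nabla g$. As $H$ is positive semidefinite, its range lies in $\mathbb R\nabla g$. Therefore $\nabla g/\|\nabla g\|$ is a constant vector $a_V$.

Next, $S$ is a polyhedron. Suppose that $S\neq\emptyset$ and $z\notin S$. A limit of gradients gives a subgradient $\lambda a_V$ at $z$, with $\lambda>0$. The subgradient inequality then yields $a_V^Tz>\sup_{z'\in S}a_V^Tz'$. So $S$ is an intersection of half-spaces with the finitely many normals $a_V$.

Let $z_0\notin S$ be a curved point of a stratum $\Sigma$ of dimension $p-1$. Near $z_0$, the gradient has constant directions $a_1$ and $a_2$ on the two sides of $\Sigma$. We number them so that $a_1$ belongs to the side $y<\varphi(x)$. At a nearby point of $\Sigma$, the subdifferential is the convex hull of the limits of gradients taken off $\Sigma$ [8, Theorem 2.5.1]. These limits are positive multiples of $a_1$ and $a_2$, and both kinds occur. Since $z_0\notin S$, we have $a_1\ne-a_2$. If $a_1\ne a_2$, then directions with
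$$a_1^Td^+=0<a_2^Td^+,\qquad a_2^Td^-=0<a_1^Td^-$$
give (B). Hence $a_1=a_2$.

Take finitely many hyperplanes that cover the boundary of $S$ and all flat strata of dimension $p-1$. On the other strata of that dimension, the points that are not curved form a set of dimension at most $p-2$, by analyticity. Each open chamber lies in $S$, where $g$ is constant, or misses $S$. In the second case, the direction of the gradient extends to a locally constant function outside a closed semialgebraic set of dimension at most $p-2$. Such a set does not disconnect the chamber. So $\nabla g$ is almost everywhere in the chamber a positive multiple of one vector $a$, and $g$ is there a strictly increasing function of $a^Tz$. □

The second lemma simulates squaring by $\varphi$ at a very small scale. This idea is due to Miltzow and Schmiermann [17]. We prove the version that we need.

**5.5. Lemma.** *Let $\varphi$ be a model curve. An instance of any problem in $\exists\mathbb R$ can be transformed in polynomial time into a rational polytope $\Pi\subset[-\frac18,\frac18]^{2n+1}$ of points $(x,y,\tau)$, with $\tau\ge0$, such that:*

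(i) *For a yes-instance, $\Pi$ has a point with $\tau>0$ and $y_i=\varphi(x_i)$ for all $i$.*

(ii) *For a no-instance, $\Pi$ has no point with $|y_i-\varphi(x_i)|\le\tau$ for all $i$.*

*Proof.* Solvability in $[\frac12,2]$ of systems of equations $x=1$, $x+y=z$, $xy=1$ is $\exists\mathbb R$-complete [1]. By scaling and the identity $4xy=(x+y)^2-(x-y)^2$, we may therefore start from this question: does a rational polytope $\Pi_0\subset[-1,1]^{2N}$ contain a point $(\xi,\zeta)$ with $\zeta_i=\xi_i^2$ for all $i$?

A nonzero minimum of a rational polynomial of fixed degree on a rational polytope is at least doubly exponentially small in the input size [13]. Apply this to $\sum(\zeta_i-\xi_i^2)^2$. We obtain a polynomially bounded $L\ge1$ such that, for a no-instance,
$$\max_i|\zeta_i-\xi_i^2|\ge2^{-2^L}\quad\text{on }\Pi_0.\tag{5.2}$$

For an affine expression $X$, let $[X]$ denote a new variable $y_j$ whose partner $x_j$ is constrained to equal $X$. Impose
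$$e_0=\tfrac18,\qquad e_{l+1}=[e_l]\quad(0\le l\le L+2),\qquad e_0\ge e_1\ge\dots\ge e_{L+3}=4\tau\ge0.$$
Write $a=e_L$, $b=e_{L+1}$, $c=e_{L+2}$. Impose further the linear conditions $(X,Z)\in b\,\Pi_0$ and $|R_i|\le W$, where
$$R_i=4[X_i]-[b+Z_i]+[b-Z_i],\qquad W=[a+c]-b.$$
All these quantities are affine in $(x,y,\tau)$. Together with the bounds $\pm\frac18$, the conditions define $\Pi$.

Suppose that $|y_j-\varphi(x_j)|\le\tau$ for all $j$, and that all conditions hold except possibly $|R_i|\le W$. From $\tau\le e_{l+1}/4$ and (5.1) we get $e_l^2/2\le e_{l+1}\le2e_l^2$. Hence all $e_l$ are positive, and
$$2a\le4^{-2^L},\qquad b\le a/16,\qquad b^2/2\le c\le2b^2,\qquad\tau\le c^2/2.$$
By (5.1), the difference $\varphi(a+c)-\varphi(a)$ lies between $\frac32ac$ and $3ac$. It differs from $W$ by at most $2\tau\le ac/2$. Thus
$$ab^2/2\le W\le8ab^2.$$
Put $(\xi,\zeta)=(X,Z)/b\in\Pi_0$. Again by (5.1),
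$$|R_i-4b^2(\xi_i^2-\zeta_i)|\le2b^3+6\tau\le3b^3\le ab^2/2.$$

For a yes-instance, take a solution $(\xi,\zeta)$ and the exact values $y_j=\varphi(x_j)$. The estimates give $|R_i|\le W$, so (i) holds. Conversely, $|R_i|\le W$ implies $|\xi_i^2-\zeta_i|<3a<2^{-2^L}$. By (5.2), this proves (ii). □

The third lemma uses facial reduction [5] as a certificate, in the spirit of Ramana's work on semidefinite programs [19].

**5.6. Lemma.** *$\mathrm{EP}(\Gamma,\Lambda)$ belongs to $\forall\mathbb R$.*

*Proof.* Consider an affine set $L=\{z\in\mathbb R^N\colon Mz=b\}$ and a product $K=K_1\times\dots\times K_m$ of convex sets, not necessarily closed. A *step* consists of a vector $\lambda$ and numbers $\mu_j$ such that, with $h=M^T\lambda$,
$$\sum_j\mu_j=\lambda^Tb,\qquad h_j^Tz_j\ge\mu_j\ \text{ for all }z_j\in K_j.$$
It replaces each $K_j$ by $K_j\cap\{h_j^Tz_j=\mu_j\}$, and leaves $L\cap K$ unchanged.

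Suppose that $K\ne\emptyset$ and $L\cap\operatorname{ri}K=\emptyset$. Then there is a $\lambda$ with $h^Tz>\lambda^Tb$ on $\operatorname{ri}K$. This follows from [20, Theorem 11.2], or from linear algebra if $L=\emptyset$. Choose $\mu_j\le\inf_{K_j}h_j^Tz_j$ with sum $\lambda^Tb$. The resulting step empties $K$ or lowers its dimension. So after at most $N+1$ steps, either a factor is empty or $L$ meets the product of the relative interiors of the factors.

Let the $K_j$ come from finitely many fixed semialgebraic families. Every later factor is an affine section of such a set, and is described by boundedly many real parameters. The following statements about one factor are then first-order formulas of bounded length: validity of an inequality, correctness of the updated parameters, emptiness, and membership in the relative interior. Eliminate their quantifiers once and for all. A sequence of $N+1$ steps, trivial ones being allowed, is now described by a quantifier-free formula of polynomial length. In particular, $L\cap K=\emptyset$ is expressed by an *existential* formula of polynomial length in $M$, $b$ and the parameters.

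By adding epigraph and slack variables, a $\Gamma$-program is brought to the form
$$\operatorname{Min}\ Cz\quad\text{s.t. }z\in L\cap K$$
with the same upper image. Each $K_j$ is a line, a half-line, or the epigraph of a member of $\Gamma$. Quantify existentially over steps leading from $K$ to a product $K'$, over a point of $L\cap\operatorname{ri}K'$, and over a point $z^*\in L\cap K'$.

The point $z^*$ is efficient exactly when the system
$$z\in L\cap K',\qquad C(z^*-z)=e,\qquad e\ge0,\qquad\sum_ke_k>0$$
is inconsistent. Since $L$ meets $\operatorname{ri}K'$, normal cones add [20, Corollary 23.8.1]. So $z^*$ is not properly efficient exactly when
$$C^Tw+M^T\lambda+\nu=0,\qquad w_k>0,\qquad\nu_j\in N_{K_j'}(z_j^*)$$
is inconsistent. The normal cones $N_{K'_j}(z_j^*)$ again form finitely many fixed semialgebraic families. Thus both inconsistencies say that an affine set misses a product of the kind considered above. Hence $E\ne E_{\rm pr}$ is expressed by an existential sentence of polynomial length. □

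*Proof of Theorem 5.2.* Statement (i) is contained in Theorem 3.1. In the other cases, fix $g_0\in\Gamma$ that is not LFS, and an algebraic pair $z^*,d$ satisfying (2.2) for $g_0$. The set $\Lambda_0$ consists of $0$, their coordinates and, in case (iii), the constants of Lemma 5.4, including $g(z(0,0))$.

*Statement* (ii). Hardness follows from Theorem 4.2. We show that $E\ne E_{\rm pr}$ has short certificates.

Each set $\{g\le r\}$, with $g\in\Gamma$ and $r\in\Lambda$, is convex and a finite union of polyhedra. So it is a polyhedron, and we may assume that all constraints are linear. These polyhedra, the hyperplanes and the vectors $a_C$ can be described over one fixed real number field.

Let $z$ lie in a chamber $C$ of $g$, and let $e\in\operatorname{cone}(C,z)$. For small $\alpha>0$, the difference $g(z+\alpha e)-g(z)$ has the sign of $a_C^Te$. So has $g'(z;e)$, except that it vanishes when $z$ minimizes $a_C^Tz$ on $C$ and $\theta_C$ has right derivative zero there. Hence the sets
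$$D_g^\le(z),\qquad\{e\colon g'(z;e)\le0\},\qquad D_g^<(z)$$
depend only on the relatively open cell of the hyperplane arrangement that contains $z$. The first two are polyhedral, and the third is a finite union of sets given by strict and weak linear inequalities. Also, $g'(z;\cdot)$ is piecewise linear.

The certificate lists the active constraints and, for each nonlinear objective, the cell containing $Ax+b$. Polynomially many linear programs verify three things:

- some feasible $x$ has this pattern;
- no feasible direction lies in $D^\le$ for all objectives and in $D^<$ for one, so that $x\in E$;
- a direction as in Corollary 3.3 exists, so that $x\notin E_{\rm pr}$.

Linear programs over a fixed real number field are solvable in polynomial time [2]. This proves (ii).

*Statement* (iii). By Lemma 5.6, only hardness remains. Apply Lemma 5.4 to a member $g$ that is not piecewise ridge, and take $\Pi$ from Lemma 5.5. We construct a program with $E\ne E_{\rm pr}$ exactly for the yes-instances.

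For a vector $\pi$ of variables, we include every coordinate of $\pi$ and of $-\pi$ among the objectives. Points with different $\pi$ are then incomparable, and every linear function of $\pi$ is a combination of these objectives with positive weights.

*Case* (A). Here $\varphi(x)\le y$ is an admissible constraint on the square. Let $\pi=(x,y,\tau,y_0)$, and consider
$$\begin{aligned}\operatorname{Min}\ &\{\pm\pi,\ -s\}\\ \text{s.t. }&(x,y,\tau)\in\Pi,\qquad0\le y_0\le\tfrac18,\qquad0\le s\le1,\\ &0\le y_i'\le y_i,\qquad\varphi(x_i)\le y_i',\qquad i=1,\dots,n,\\ &\varphi(s)\le y_0+\tfrac1n\textstyle\sum_{i=1}^n(y_i-y_i').\end{aligned}$$
For a feasible $\pi$, the largest feasible $s$ is $G(\pi)=\varphi^{-1}(\Delta(\pi))$. Here $\varphi$ is inverted on $[0,1]$, and
$$\Delta(\pi)=y_0+\tfrac1n\sum_{i=1}^n(y_i-\varphi(x_i))\in[0,\tfrac14].$$
The function $G$ is concave, and the efficient points are the feasible points with $s=G(\pi)$.

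If $\Delta(\pi^*)>0$, then $G$ is differentiable at $\pi^*$. The corresponding efficient points minimize $-s+\nabla G(\pi^*)^T\pi$, so they are properly efficient. If $\Delta(\pi^*)=0$, then raising $y_0$ to $\varepsilon$ loses $\varepsilon$ and gains $\varphi^{-1}(\varepsilon)\ge(6\varepsilon/7)^{1/2}$. So these points are not properly efficient. Thus $E\ne E_{\rm pr}$ exactly when $\Pi$ has a point with $y_i=\varphi(x_i)$ for all $i$.

*Case* (B). Let $\pi=(x,y,\tau)\in\Pi$ and $0\le s\le1$. Take the objectives $\pm\pi$, $-s$, $g_0(z^*+sd)$, and
$$g\big(z(x_i,y_i-\tau)+sd^+\big),\qquad g\big(z(x_i,y_i+\tau)+sd^-\big),\qquad i=1,\dots,n.$$
The nonlinear objectives are nondecreasing in $s$, and $g_0(z^*+sd)$ is strictly increasing. So every feasible point is efficient.

Suppose that, at a given point, some nonlinear objective has a positive right derivative in $s$. Then it has a subgradient with a positive $s$-component. Choose subgradients of the other nonlinear objectives, and positive weights for which the sum still has a positive $s$-component. Positive weights on $-s$ and $\pm\pi$ cancel this sum. Hence the point is properly efficient.

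This covers all points with $s>0$, because of $g_0$. By (B), it also covers the points with $s=0$, unless
$$y_i-\tau<\varphi(x_i)<y_i+\tau\quad\text{for all }i.$$
In that event, raising $s$ gains $s$ and loses only $o(s)$. Thus $E\ne E_{\rm pr}$ exactly when these inequalities have a solution in $\Pi$.

In both cases Lemma 5.5 completes the reduction. □

**Remarks.** (i) The programs in the last reduction have a growing number of objectives. For a fixed number, at least three, we have proved only coNP-hardness.

(ii) The restriction $r\in\Lambda$ is used only for membership in coNP. Without it, constraints $x_i^2\le r_i$ would lead to comparisons of sums of square roots.

## 6. APPLICATIONS

The highway model of [18] approximates a terrain in the $l_1$ and $l_\infty$ norms at once, under linear constraints. Both norms are LFS, so $E=E_{\rm pr}$. We determine what happens, over a general polytope, when the Euclidean norm is added.

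**6.1. Theorem.** *For a rational vector $c$ and a polytope $F$ given by rational inequalities, deciding whether $E=E_{\rm pr}$ for*
$$\operatorname{Min}\{\|x-c\|_1,\ \|x-c\|_2,\ \|x-c\|_\infty\}\quad\text{s.t. }x\in F$$
*is coNP-complete. If any one objective is omitted, the question is decidable in polynomial time.*

*Proof.* Assume that $c=0$ and $F\neq\emptyset$. If $0\in F$, then $E=E_{\rm pr}=\{0\}$. Otherwise $\|x\|_2$ lies between two positive constants on $F$, and replacing it by its square changes neither set.

*Two objectives.* An efficient point minimizes a weighted sum with nonnegative weights, not both zero. So it is properly efficient unless it minimizes one of the objectives. It is therefore enough to test one lexicographic minimizer for each of the two orders. These are computed exactly by linear and convex quadratic programming [16], and tested by Corollary 3.3.

*Membership in coNP.* The pattern of $x$ consists of its active constraints, the signs of its coordinates, and the positions of its coordinates of largest modulus. It determines a cone $T$ of triples $(d,\alpha_1,\alpha_\infty)$, in which $d$ is a feasible direction and $\alpha_p\le0$ is an upper bound for the derivative of the $l_p$ norm along $d$. This cone is a projection of a rational polyhedral cone with a description of polynomial size.

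By strict convexity of $\|x\|_2^2$, the point $x$ is efficient exactly when $x^Td\ge0$ on $T$. By Corollary 3.3, it then fails to be properly efficient exactly when some triple in $T$ has $x^Td=0$ and $\alpha_1+\alpha_\infty<0$. The equation $x^Td=0$ defines a face of $T$, so this triple can be chosen among generators of polynomial size. Take the pattern and the triple as the certificate. The remaining conditions on $x$ form a linear system, by Farkas' lemma.

*Hardness.* Map the polytope $\Pi$ of Section 4 affinely and injectively to the vectors $x$ with coordinates
$$20+u,\qquad2+t-u,\qquad\text{and}\qquad8+\ell,\ \ 8-\ell\quad\text{for }\ell=s,\ 6-3t,\ 1+v_1,\ \dots,\ 1+v_m.$$
As $-2\le u\le1$, all coordinates are positive and the first is the largest. Up to additive constants, $\|x\|_1$ equals $t$, the norm $\|x\|_\infty$ equals $u$, and $\|x\|_2^2$ equals
$$(20+u)^2+(2+t-u)^2+2s^2+18(2-t)^2+2\sum_j(1+v_j)^2.$$
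This expression increases in each $v_j$, and its derivative in $u$ lies in $[26,40]$. So we may substitute $v_j=\psi_j(t)$ and $u=U(t,s)$ without changing the upper image. Call the resulting convex function $q(t,s)$. Since $U$ decreases in $t$, Lemma 4.1(i) shows that the slopes of $q$ in $t$ are at most $10-36+1<0$.

Let the formula be unsatisfiable. Then $U$ does not depend on $s$, and efficient points have $s=0$. The function $U(\cdot,0)+q(\cdot,0)$ is convex and Lipschitz, with a negative subgradient $-w$ at any given $t$. The weights $w,1,1$ on $t,U,q$ show that $(t,0)$ is properly efficient.

Let the formula be satisfiable, and take $t$ with $\sigma(t)=1$. Then $q(t,\cdot)$ is a strictly convex quadratic, with derivative between $4s-40\kappa$ and $4s-26\kappa$. So it has a unique minimizer $s^*\in(0,1)$. The point $(t,s^*)$ is the only minimizer of $q(t',s')$ subject to $t'\le t$, and hence is efficient. Raising $s^*$ by $\varepsilon$ gains $\kappa\varepsilon$ in $U$ and loses $O(\varepsilon^2)$ in $q$. The point is therefore not properly efficient. □

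## References

[1] *M. Abrahamsen, A. Adamaszek, T. Miltzow*: The art gallery problem is $\exists\mathbb R$-complete. Journal of the ACM *69* (2022), Article 4.

[2] *I. Adler, P. A. Beling*: Polynomial algorithms for linear programming over the algebraic numbers. Algorithmica *12* (1994), 436–457.

[3] *H. P. Benson, T. L. Morin*: The vector maximization problem: proper efficiency and stability. SIAM Journal on Applied Mathematics *32* (1977), 64–72.

[4] *J. Bochnak, M. Coste, M.-F. Roy*: Real Algebraic Geometry. Springer, Berlin, 1998.

[5] *J. M. Borwein, H. Wolkowicz*: Regularizing the abstract convex program. Journal of Mathematical Analysis and Applications *83* (1981), 495–530.

[6] *Y.-K. Che, J. Kim, F. Kojima, C. T. Ryan*: "Near" weighted utilitarian characterizations of Pareto optima. Econometrica *92* (2024), 141–165.

[7] *E. U. Choo*: Proper efficiency and the linear fractional vector maximum problem. Operations Research *32* (1984), 216–220.

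[8] *F. H. Clarke*: Optimization and Nonsmooth Analysis. Wiley, New York, 1983.

[9] *Y. Disser, M. Skutella*: The simplex algorithm is NP-mighty. ACM Transactions on Algorithms *15* (2019), Article 5.

[10] *A. M. Geoffrion*: Proper efficiency and the theory of vector maximization. Journal of Mathematical Analysis and Applications *22* (1968), 618–630.

[11] *N. T. T. Huong, J.-C. Yao, N. D. Yen*: Geoffrion's proper efficiency in linear fractional vector optimization with unbounded constraint sets. Journal of Global Optimization *78* (2020), 545–562.

[12] *H. Isermann*: Proper efficiency and the linear vector maximum problem. Operations Research *22* (1974), 189–191.

[13] *G. Jeronimo, D. Perrucci, E. Tsigaridas*: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM Journal on Optimization *23* (2013), 241–255.

[14] *L. Jiao, J. H. Lee, T.-S. Pham*: Pareto optimality under nondegeneracy at infinity. Preprint, arXiv:2610.24983, 2026.

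[15] *V. Klee*: Some characterizations of convex polyhedra. Acta Mathematica *102* (1959), 79–107.

[16] *M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan*: The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics *20* (1980), 223–228.

[17] *T. Miltzow, R. F. Schmiermann*: On classifying continuous constraint satisfaction problems. TheoretiCS *3* (2024).

[18] *L. Neralić, S. Zlobec*: LFS functions in multi-objective programming. Applications of Mathematics *41* (1996), 347–366.

[19] *M. V. Ramana*: An exact duality theory for semidefinite programming and its complexity implications. Mathematical Programming *77* (1997), 129–162.

[20] *R. T. Rockafellar*: Convex Analysis. Princeton University Press, Princeton, 1970.

[21] *F. Sharifi Mokhtarian, S. Zlobec*: Mathematical programming with LFS functions. Utilitas Mathematica *45* (1994), 3–15.

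[22] *N. Sugishita, M. Carvalho*: Complexity of bilevel linear programming with a single upper-level variable. Preprint, 2025.

[23] *L. Zhang, G. Naitzat, L.-H. Lim*: Tropical geometry of deep neural networks. Proceedings of the 35th International Conference on Machine Learning, 2018, pp. 5824–5832.

[24] *X. Zhou, F. Sharifi Mokhtarian, S. Zlobec*: A simple constraint qualification in convex programming. Mathematical Programming *61* (1993), 385–397.
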